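\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[bf]{caption}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ih}{\hat{\imath}}

\title{Lookahead identification in adversarial bandits:\\
a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In lookahead identification, a learner with bandit feedback chooses a future
window and commits to one of $K$ arms, aiming to be nearly optimal on that window.
The main theorem of Brukhim, Cesa-Bianchi and Ciliberto (2026) asserts that for
horizon $T$ and $K=\tilde O(T^{1/4})$, an expected error of $20/\sqrt{\log T}$ is
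attained on windows of length $\Omega(\sqrt T)$, whatever the rewards.

We prove this guarantee from scratch in about a page, with no variance computation
and no concentration inequality. The argument streamlines the full-information
method of Qiao and Valiant (2021) and runs it on single samples. It also gives
more: the error is at most $20\log\log T/\log T$, and $K$ may be as large as
$\sqrt T$.

Our algorithm differs from the one named in the original theorem, and it has to.
We show that the original algorithm has error at least $1/2-o(1)$ on an instance
with $\log T+1$ arms.
\end{abstract}

\section{Introduction}

An adversarial multi-armed bandit is a table of rewards $X_{t,i}\in[0,1]$, for
rounds $t\in[T]$ and arms $i\in[K]$, of which a learner may read one entry per
round. Since the table is arbitrary, an arm that has done well so far need not
continue to do so. \citet{bcc} therefore proposed \emph{lookahead best-arm
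identification} (lookahead BAI), in which the learner names an arm together with
a future window and is compared with the best arm on that window. Their main
theorem (``Bandit lookahead BAI'', in their Section~2) gives expected error at most
$20/\sqrt{\log T}$ on a window of length $\Omega(\sqrt T)$, provided that
$K=\tilde O(T^{1/4})$.

Our main contribution is a short proof of this guarantee, with the same constant
and under a weaker condition on $K$ (Theorem~\ref{thm:main}). One part of the
original statement cannot be kept. It attributes the guarantee to a specific
algorithm, and for that algorithm the guarantee is false
(Theorem~\ref{thm:counter}). We prove it for Algorithm~\ref{alg:main} below, which
works in the same model and also keeps just one counter per arm.

\paragraph{Where the simplification comes from.}
The original argument tries to \emph{predict} the future average of every arm. It
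uses a martingale on a binary tree, the orthogonality of its increments,
importance-weighted estimates and Hoeffding's inequality. We never need an accurate
estimate of any average. Cut an interval into equal pieces and pick one at random.
Exponential weights, fed one sample per arm from each earlier piece, earns on the
chosen piece almost the best average of the \emph{whole interval}. What is left is
the difference between the best average of the piece and that of the interval.
Along a chain of $J$ nested intervals these differences add up to at most $1$, so a
random link of the chain costs at most $1/J$. Table~\ref{tab:summary} compares the
resulting bound with earlier ones.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{||l|cccc||}
\hline
 & Feedback & Arms & Window & Error\\
\hline\hline
\citet{qv21} & full & any $K$ & $\ge 1$ &
 $O\bigl(\frac{\log\log K+\log\log T}{\log T}\bigr)$\\
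\hline
\citet{bcc}, as stated & bandit & $\tilde O(T^{1/4})$ & $\Omega(\sqrt T)$ &
 $\frac{20}{\sqrt{\log T}}$\\
\hline
Theorem~\ref{thm:main} & bandit & $\le\sqrt T$ & $\ge\sqrt T$ &
 $\frac{20\log\log T}{\log T}$\\
\hline
\end{tabular}
\caption{\textbf{Comparison of upper bounds.} The second row fails for the algorithm
proposed with it (Theorem~\ref{thm:counter}) and is recovered by
Theorem~\ref{thm:main}.}
\label{tab:summary}
\end{table}

\subsection{Prior work}

\paragraph{Selective learning.}
The closest work is that of \citet{qv19,qv21}, who studied the same task with full
information. The plan of our proof is due to \citet{qv21}: their hybrid exponential
weights algorithm runs an experts algorithm on blocks of a random length, and its
analysis compares the best averages at two scales. They draw overlapping pairs of
dyadic scales, track the mean optimum over all blocks of each scale, and invoke a
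regret bound on exact block averages. Here a single chain of intervals makes the
sum telescope for every outcome, and the regret calculation is done directly on the
samples, so that bandit feedback adds no error term. Their theorem covers neither
bandit feedback nor a minimum window length, and we know of no earlier valid proof
of the bandit guarantee.

\paragraph{Experts and bandits.}
The potential calculation in Lemma~\ref{lem:key} is the classical one for
exponential weights \citep{lw94,fs97}. Sampling each arm once per block at a random
time is a standard way to simulate full information \citep{bm07}. \citet{bcc} use
it too, in their result on regret. Non-stochastic best-arm identification without a
future window was studied by \citet{jt16} and \citet{abgmv18}.

\paragraph{Density prediction.}
Choosing the time scale at random goes back to \citet{drucker}, who used it to
predict the density of a binary sequence. A related principle for intervals cut
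into many pieces is the local repetition lemma of \citet{fkt17}.

\section{Lookahead BAI for adversarial bandits}

We work in the model of \citet{bcc}. The table $X$ is fixed before play. In round
$t$ the learner pulls one arm $i$ and sees only $X_{t,i}$. All expectations are over
the learner's randomness, and $\log$ is to base $2$. For an interval $I$ of rounds,
write
\[
\mu_i(I)=\frac1{|I|}\sum_{t\in I}X_{t,i},
\qquad
\mu^*(I)=\max_{i\in[K]}\mu_i(I).
\]

\begin{definition}[Lookahead BAI]\label{def:bai}
The learner stops at a round $t_0$ and announces an arm $\ih$ and a window size
$w\ge1$ with $t_0+w\le T$. Its \emph{error} is
\[
\E\Biggl[\max_{i\in[K]}\frac1w\sum_{t=t_0}^{t_0+w}X_{t,i}
-\frac1w\sum_{t=t_0}^{t_0+w}X_{t,\ih}\Biggr]
=\E\Bigl[\frac{w+1}{w}\bigl(\mu^*(W)-\mu_{\ih}(W)\bigr)\Bigr],
\]
where $W=\{t_0,\dots,t_0+w\}$.
\end{definition}

Our learner is Algorithm~\ref{alg:main}. We bound its error first, and then explain
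why the original algorithm could not be used. In rounds for which no pull is
specified, the learner pulls any arm and ignores the reward. Every piece has at
least $\ell\ge K$ rounds, so the $K$ pulls in a piece fall in distinct rounds.

\begin{algorithm}[t]
\caption{Lookahead BAI by nested intervals}\label{alg:main}
\textbf{Given:} $T$, $K\ge2$, and integers $n\ge2$, $J\ge1$, $\ell\ge K$ with
$\ell n^J\le T$\\
\textbf{Output:} a window $\{t_0,\dots,t_0+w\}$ and an arm $\ih$
\begin{algorithmic}[1]
\STATE Set $\eta:=\sqrt{2\ln(K)/n}$, $I_0:=\{1,\dots,\ell n^J\}$, and $c_i:=0$ for
all $i\in[K]$
\STATE For $j=1,\dots,J$, cut $I_{j-1}$ into $n$ intervals of equal length (its
\emph{pieces}) and let $I_j$ be a uniformly random piece
\STATE Draw $d\in[J]$ uniformly, independently of $I_1,\dots,I_J$
\FOR{each piece $B$ of $I_{d-1}$ that precedes $I_d$}
\STATE Number the rounds of $B$ modulo $|B|$ and draw a fresh uniform residue $u$
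\STATE For each $i\in[K]$, pull arm $i$ in round $u+i$ of $B$ and add its reward to
$c_i$
\ENDFOR
\STATE Output the window $I_d$ and an arm $\ih$ drawn with
$\Pr[\ih=i]\propto(1+\eta)^{c_i}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\textbf{Bandit lookahead BAI}]\label{thm:main}
Let $2\le K\le\sqrt T$. There is a learner that, on every instance with $K$ arms and
$T$ rounds, outputs a window size $w\ge\sqrt T$ and has error at most
\[
20\,\min\Bigl\{\frac1{\sqrt{\log T}},\ \frac{\log\log T}{\log T}\Bigr\}.
\]
For $T>2^{64}$ it is Algorithm~\ref{alg:main} with the parameters
\eqref{eq:params}. For smaller $T$ the bound is trivial.
\end{theorem}

The proof rests on one lemma, which says that the chosen arm earns on the window
almost as much as the best arm earns on the enclosing interval.

\begin{lemma}\label{lem:key}
Algorithm~\ref{alg:main} satisfies
$\E[\mu_{\ih}(I_d)]\ge\E[\mu^*(I_{d-1})]-\eta$.
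\end{lemma}

\begin{proof}
Condition on $d$ and on $I_{d-1}=I$, and let $B_1,\dots,B_n$ be the pieces of $I$ in
order. For the analysis, draw a residue $u$ in all $n$ pieces, independently of
which piece is $I_d$. Let $y_s(i)$ be the reward of arm $i$ in its assigned round of
$B_s$. The vectors $y_1,\dots,y_n\in[0,1]^K$ are independent, and
$\E[y_s(i)]=\mu_i(B_s)$. Put
\[
v_s(i)=(1+\eta)^{y_1(i)+\dots+y_{s-1}(i)},\qquad
Z_s=\sum_{i=1}^K v_s(i),\qquad p_s=v_s/Z_s .
\]
When $I_d=B_s$, the algorithm draws $\ih$ from $p_s$. As $p_s$ is independent of
$y_s$, the conditional expectation of $\mu_{\ih}(I_d)$ equals
\[
g:=\frac1n\sum_{s=1}^n\sum_{i=1}^K\E[p_s(i)]\,\mu_i(B_s)
=\frac1n\sum_{s=1}^n\E[p_s\cdot y_s].
\]
Since $(1+\eta)^y\le1+\eta y$ on $[0,1]$, we have
$Z_{s+1}\le Z_s(1+\eta\,p_s\cdot y_s)\le Z_s\,e^{\eta\,p_s\cdot y_s}$. Also $Z_1=K$.
Let $i$ be a best arm on $I$, which is fixed by the conditioning. Then
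\[
(1+\eta)^{\sum_s y_s(i)}\;\le\;Z_{n+1}\;\le\;K\,e^{\eta\sum_s p_s\cdot y_s}.
\]
Taking logarithms and then expectations gives
$n\,\mu^*(I)\ln(1+\eta)\le\ln K+\eta n g$. With $\ln(1+\eta)\ge\eta-\eta^2/2$ and
$\ln K=n\eta^2/2$, this yields
\[
g\;\ge\;(1-\eta/2)\,\mu^*(I)-\eta/2\;\ge\;\mu^*(I)-\eta .
\]
Averaging over $d$ and $I$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The level $d$ is uniform and independent of the chain, so Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:main}
\E\bigl[\mu^*(I_d)-\mu_{\ih}(I_d)\bigr]
\;\le\;\eta+\frac1J\,\E\sum_{j=1}^J\bigl(\mu^*(I_j)-\mu^*(I_{j-1})\bigr)
\;\le\;\eta+\frac1J,
\end{equation}
because the sum equals $\mu^*(I_J)-\mu^*(I_0)\le1$.

It remains to choose the parameters. Let $L=\log T\ge2$. If $L\le64$, the claimed
bound exceeds $4/3$, and any arm meets it with $t_0=1$ and $w=T-1\ge3$. If $L>64$,
take
\begin{equation}\label{eq:params}
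\ell=\lceil\sqrt T\rceil+1,\qquad n=\lfloor L^3\rfloor,\qquad
J=\Bigl\lfloor\frac{L}{7\log L}\Bigr\rfloor\ge1 .
\end{equation}
These are admissible, as $\ell\ge K$ and $\ell n^J\le2^{1+L/2+3L/7}\le T$. They give
$w\ge\ell-1\ge\sqrt T$, as well as $\eta^2\le(L\ln2)/n\le1/L^2$ and
$1/J\le14\log L/L$. Since $(w+1)/w\le4/3$, inequality \eqref{eq:main} bounds the
error by
\[
\frac43\cdot\frac{1+14\log L}{L}\;\le\;\frac{20\log L}{L}\;\le\;\frac{20}{\sqrt L}.
\qedhere
\]
\end{proof}

\begin{remark}[Memory]
Replace each observed reward by an independent Bernoulli variable with that mean.
The proof of Lemma~\ref{lem:key} is unchanged, and the counters become integers
between $0$ and $n$. The state kept between rounds then takes
$O(K\log\log T+\log T)$ bits, within the $\tilde O(K)$ budget of \citet{bcc}.
\end{remark}

\subsection{Lower bounds}

Nothing in this subsection is needed for Theorem~\ref{thm:main}. Its purpose is to
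show that the algorithm had to change, and to place the new rate.

Let $T=2^M$. The original algorithm \citep[Algorithm~1]{bcc} draws
$m\in\{\lceil M/2\rceil,\dots,M\}$ and $b\in[T/2^m]$ uniformly, and sets $w=2^{m-1}$
and $t_0=(b-1)2^m+w+1$. It pulls a uniformly random arm in each of the rounds
$t_0-w,\dots,t_0$, and returns the arm with the largest observed total. Its analysis
bounds the expected prediction error of each \emph{fixed} arm, and then applies that
bound to the returned arm and to the best arm of the window. Both of these arms are
random, and the step cannot be repaired.

\begin{theorem}[\textbf{Lower bound for the original algorithm}]\label{thm:counter}
For $T=2^M$ and $K=M+1$, there is an instance on which the algorithm just described
has error at least $1/2-o(1)$ as $M\to\infty$.
\end{theorem}

With full information, \citet{qv19} already showed that returning the empirical best
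arm can have constant error with logarithmically many arms. We adapt their example
and check that it survives the sampling noise.

\begin{proof}
Arm $M+1$ always pays $1/2$. For $i\in[M]$ let
\[
X_{t,i}=
\begin{cases}
1-\dfrac{i}{4M} & \text{if $\lfloor (t-1)/2^{i-1}\rfloor$ is even,}\\[1ex]
0 & \text{otherwise.}
\end{cases}
\]
(The original window can end in round $T+1$, where we use the same formulas.) Fix
$m$ and $b$, and let $P=\{t_0-w,\dots,t_0-1\}$. Arm $m$ pays $1-m/(4M)\ge3/4$
throughout $P$. An arm $i<m$ pays zero on half of $P$, so $\mu_i(P)\le1/2$. An arm
$i>m$ never pays more than $1-(m+1)/(4M)$ if $i\le M$, or more than $1/2$ if
$i=M+1$. Hence
\begin{equation}\label{eq:gap}
\mu_m(P)\ge\mu_i(P)+\frac1{4M}\qquad\text{for all }i\ne m .
\end{equation}
The sampling noise is far smaller than this gap, as the next claim records. Its
proof is in Appendix~\ref{app:deferred}.

\begin{claim}\label{clm:noise}
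For all large $M$ and every choice of $m$ and $b$, the algorithm returns arm $m$
with probability at least $1-512K^2M^2/w$.
\end{claim}

Since $w\ge2^{M/2-1}$, this probability is $1-o(1)$, uniformly in $m$ and $b$. But
arm $m$ pays zero in rounds $t_0,\dots,t_0+w-1$, so returning it loses at least
$1/2-1/w$ against arm $M+1$. The loss against the best arm is never negative, and
the theorem follows.
\end{proof}

The proof of the sparse-bandit theorem of \citet{bcc} contains the same step. We do
not address that theorem here.

\paragraph{Optimality of the rate.}
\citet[Theorem~2]{qv21} proved that any learner that chooses its window before
seeing the data has error $\Omega(\min\{\log\log K/\log T,\,1\})$ on some instance
with $K$ arms and $T$ rounds, even with full information. Algorithm~\ref{alg:main}
is such a learner. Thus, when $K\ge T^{c}$ for a fixed $c>0$, the rate in
Theorem~\ref{thm:main} is optimal in this class up to a constant factor.

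\appendix
\section{Deferred proof}\label{app:deferred}

\begin{proof}[Proof of Claim~\ref{clm:noise}]
Let $i_t$ be the arm pulled in round $t$. The algorithm returns a maximizer of
\[
S_i=\frac Kw\sum_{t=t_0-w}^{t_0}X_{t,i}\,\mathbf 1[i_t=i].
\]
This is a sum of $w+1$ independent terms, each with second moment at most $K/w^2$,
so its variance is at most $2K/w$. Its mean is $\mu_i(P)+X_{t_0,i}/w$. By
Chebyshev's inequality and a union bound, with probability at least
$1-512K^2M^2/w$ we have $|S_i-\E S_i|<1/(16M)$ for all $i$. For large $M$ we also
have $1/w\le1/(16M)$, so on this event $|S_i-\mu_i(P)|<1/(8M)$ for all $i$. By
\eqref{eq:gap}, arm $m$ is then the unique maximizer.
\end{proof}

\end{document}
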